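# Online Cache Sharing in the Core: The Exact Cache Size Needed Against Fixed Coalition Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

Each tenant of a shared cache owns part of it, and a cached view serves every tenant that reads it. An allocation is in the *core* if no coalition could serve all its members better with the space they own. Existing policies provide this for one known batch of queries. We ask for it over a whole run: queries arrive online in an arbitrary order, and each coalition may choose fixed cache contents in hindsight.

We determine how much cache this takes. Let the tenants own space $k$ in total, and let $g$ be a convex guarantee curve. Whenever a coalition could give its members hit rates $h_i$, we require that some member has expected hit rate at least $g(h_i)$, up to an error that vanishes as that member issues more queries. If each query reads one view, a cache of size $k\int_0^1 g'(h)\,dh/h$ plus one view suffices, and no smaller multiple of $k$ works on all instances. In particular, the optimal additive loss in hit rate with a cache of size $\beta k$ is $e^{-\beta}$.

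If a query may need arbitrarily many views at once, a cache of size $\beta k$ with $\beta>1$ suffices exactly when $g(1/\beta)=0$. A simple deterministic policy attains this, and randomization cannot improve on it. Our guarantees do not depend on the number of tenants, the number of views, or the length of the run.

## 1. Introduction

Analytics clusters serve many tenants from one in-memory cache. Since one cached view can benefit many tenants, the cache cannot be treated as something to be divided. Kunjir, Fain, Munagala and Babu [1] proposed the core as the fairness notion for this setting. Their system, ROBUS, groups queries into batches and draws the cache contents for each batch from a proportionally fair lottery. That lottery lies in the core of the batch.

**Does Fairness in Every Batch Add Up?** Tenants judge a cluster by the service they get over the whole run. Consider three tenants with equal claims on a cache that holds one view. Each reads a shared view $R$ in its busy period and a private view otherwise.

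| Tenant | Morning | Afternoon | Night |
|---|---|---|---|
| Ads | 80 on $R$ | 10 on $V_1$ | 10 on $V_1$ |
| Billing | 10 on $V_2$ | 80 on $R$ | 10 on $V_2$ |
| Catalog | 10 on $V_3$ | 10 on $V_3$ | 80 on $R$ |

*Table 1: Queries issued in three batches*

**Scenario 1:** The administrator partitions the cache. No view fits in a third of it, and every query misses.

**Scenario 2:** She runs proportional fairness on each batch. In every batch the tenants want three different views, so each gets hit rate $1/3$. Every batch is in the core, yet holding $R$ all day would give everyone $80\%$. With $N$ tenants, the same pattern gives $1/N$ against nearly $1$.

**Scenario 3:** She holds the most popular view. This works until Ads floods the system with queries on $V_1$. Billing and Catalog then get nothing, although together they could afford to hold $R$ two thirds of the time.

Neither per-batch fairness nor overall popularity protects coalitions over a run. The administrator also does not know Table 1 in advance. This leads to our question.

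> *How closely can an online policy keep the cumulative service of all tenants to the core, and how much cache does that take?*

### Our Contributions

- In Sections 2 and 3, we define the core of a run, measured against plans that a coalition fixes in hindsight. We characterize the cache size needed for every convex guarantee curve, both for single-view queries and for the all-or-nothing queries used in [1].

- In Section 4, we give two policies. The deterministic one handles all-or-nothing queries. With $\beta>1$ times the owned space, it keeps the misses of some member of every coalition within a factor $\beta/(\beta-1)$ of that member's misses under the coalition's plan, plus an additive term. Deterministic policies need this factor even for one tenant, so protecting all coalitions at once costs nothing in the ratio. The randomized policy handles single-view queries and reduces the additive loss from $1/\beta$ to $e^{-\beta}$. Neither policy needs the welfare maximization oracle used in [1].

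- In Section 5, we prove matching lower bounds for all randomized policies, including those that see each batch before serving it. We also show that coalitions allowed to change their plans over time rule out any such guarantee.

## 2. Online Model

An *instance* consists of a finite set of views and $N$ tenants. View $v$ has size $s_v\ge 1$, and $s_{\max}$ is the largest size. Tenant $i$ owns space $k_i>0$. We write $k_T=\sum_{i\in T}k_i$ for a coalition $T$, and $k$ for the total.

Queries arrive one at a time. A query consists of a tenant $i$, a nonempty set $Q$ of views, and a value $c\in(0,1]$, such as the I/O saved by answering it from memory. It *hits* if all of $Q$ is cached, and *misses* otherwise. This is the all-or-nothing utility of [1]. A query is *single-view* if $|Q|=1$. Tenants may issue queries at any rates and may pause.

Before each query, a *policy* chooses a *configuration*, the set of views to cache. It knows only the earlier queries. A policy *with cache $K$* uses configurations of total size at most $K$, for every outcome of its coins. The query sequence is arbitrary but does not depend on those coins.

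**Notation.** At any point in the run, $n_i$ is the total value of tenant $i$'s queries so far. Its *hit rate* $p_i$ is the expected value of its hits divided by $n_i$. For a lottery $z$ over sets of views, $h_i(z)$ is the hit rate that $i$ would have had if $z$ had been used throughout. We write $z_v$ for the probability that $z$ contains $v$. Both hit rates are zero if $n_i=0$.

## 3. Fairness Properties for a Whole Run

### 3.1 Plans and the Core

**Definition 1.** A *plan* for coalition $T$ is a lottery $z$ over sets of views with $\sum_v s_vz_v\le k_T$.

A coalition can therefore pool its partitions. It can also take space $k$ with probability $k_T/k$, as in the randomized core of [1]. Our lower bounds use only plans that consist of a single set.

**Definition 2.** A *guarantee curve* is a continuous, convex, nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0<g(1)$. We set $g(h)=0$ for $h<0$.

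**Definition 3.** A policy *keeps the $g$-core* on an instance if there is a function $\varepsilon(n)$, tending to $0$ as $n\to\infty$, with the following property. After every finite query sequence, for every nonempty coalition $T$ and every plan $z$ for $T$, some $i\in T$ has
$$p_i\ \ge\ g(h_i(z))-\varepsilon(n_i).$$

Equivalently, the tenants for which a lottery $z$ violates this inequality can never afford $z$ together. Singleton coalitions give a sharing incentive for every tenant. The grand coalition gives approximate weak Pareto efficiency. The curve $g(h)=h$ asks for the exact core in the limit.

### 3.2 The Cache Size Needed

Define
$$B(g)=\int_0^1\frac{g'(h)}{h}\,dh\ \in(0,\infty].$$

**Theorem 1 (single-view queries).** *Let $g$ be a guarantee curve, and suppose all queries are single-view.*

*(a) If $B(g)<\infty$, a randomized policy with cache $B(g)k+s_{\max}$ keeps the $g$-core on every instance.*

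*(b) If $0<\beta<B(g)$, there are instances with unit-size views and arbitrarily large $k$ on which no policy with cache $\beta k$ keeps the $g$-core.*

**Theorem 2 (all-or-nothing queries).** *Let $g$ be a guarantee curve, let $\beta\ge1$, and allow queries to read any number of views.*

*(a) If $g(1/\beta)=0$, a deterministic policy with cache $\beta k$ keeps the $g$-core on every instance.*

*(b) If $g(1/\beta)>0$, there is an instance with unit-size views on which no policy with cache $\beta k$, even a randomized one, keeps the $g$-core.*

### 3.3 Discussion

Table 2 evaluates the theorems on four curves.

| Guarantee | $g(h)$ | Single-view | All-or-nothing |
|---|---|---|---|
| Hit rate lower by at most $\delta$ | $(h-\delta)^+$ | $\ln(1/\delta)$ | $1/\delta$ |
| At most $\alpha>1$ times the misses | $(1-\alpha(1-h))^+$ | $\alpha\ln\frac{\alpha}{\alpha-1}$ | $\frac{\alpha}{\alpha-1}$ |
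| Hit rate squared | $h^2$ | $2$ | $\infty$ |
| Exact core | $h$ | $\infty$ | $\infty$ |

*Table 2: Optimal cache size, as a multiple of $k$*

With no extra space, the optimal additive loss for single-view queries on unit-size views is $1/e$. No constant multiple of $k$ gives the exact core. That impossibility needs both ingredients of our problem. For known single-view demands, a fractional core allocation of size $k$ exists [4, 6]. For one online tenant and unit-size views, a cache of size $k$ achieves vanishing regret [3].

**The role of randomization.** For deterministic policies, the last column of Table 2 applies even to one tenant with single-view queries. To see this, use the adversary of Sleator and Tarjan [2]. Take an integer $k$ and $\lfloor\beta k\rfloor+1$ unit-size views, and always request a missing view. The policy has hit rate $0$. The $k$ most requested views have hit rate at least $k/(\beta k+1)$, which tends to $1/\beta$. Randomization thus saves exponentially on the cache needed for a small additive loss with single-view queries, and saves nothing with general queries.

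## 4. Computing the Allocations Online

Both policies use the same bookkeeping. Each tenant has a positive *weight* $w_i$ that never increases. Some queries are *recorded* against one of their views, and $r_{iv}$ is the total value of $i$'s queries recorded against $v$. The *pressure* on $v$ is
$$X_v=\frac1{s_v}\sum_i w_i\,r_{iv}.$$

The pressure applies each tenant's current weight to its entire history. A busy tenant's old claims therefore fade, while an idle tenant's claims stay in force. This is what removes the dependence on the length of the run.

**Lemma 1.** *Suppose a query is recorded against $v$ only if $X_v<\lambda$ just before it arrives. Then at every time, for every nonempty $T$ and every plan $z$ for $T$, some $i\in T$ has*
$$\sum_v z_v r_{iv}\ \le\ \frac{\lambda k_i}{w_i}+k_T .$$

*Proof.* Obtain $r'$ from $r$ by removing, for each view, the last query recorded against it. The pressure was below $\lambda$ when that query arrived, and no weight has increased since. Hence $\sum_i w_ir'_{iv}\le\lambda s_v$ for every $v$, with the current weights. Multiplying by $z_v$ and summing gives
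$$\sum_{i\in T}w_i\sum_v z_vr'_{iv}\ \le\ \lambda\sum_v s_vz_v\ \le\ \sum_{i\in T}\lambda k_i .$$
So some $i\in T$ has $\sum_v z_vr'_{iv}\le\lambda k_i/w_i$. The removed queries contribute at most $\sum_v z_v\le k_T$. ∎

### 4.1 A Deterministic Policy for All-or-Nothing Queries

Fix $\beta>1$. Each tenant spreads its budget over views in proportion to the misses they have caused it. A view is cached while it is fully paid for.

> **Algorithm 1**
>
> 1. Let $F_i$ be the total value of tenant $i$'s misses, and let $w_i=k_i/(1+F_i)$.
> 2. Cache exactly the views with $X_v\ge1/\beta$.
> 3. When a query misses, record it against any one of its missing views.

**Theorem 3.** *Algorithm 1 uses cache at most $\beta k$ and loads at most one view per miss. At every time, for every nonempty $T$ and every plan $z$ for $T$, some $i\in T$ has*
$$F_i\ \le\ \frac{\beta}{\beta-1}\,\bigl(F_i(z)+k_T+1\bigr),$$
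*where $F_i(z)=n_i(1-h_i(z))$ is the expected value of $i$'s misses under $z$.*

*Proof.* Since $\sum_v r_{iv}=F_i$, the cached views have total size at most
$$\beta\sum_v s_vX_v=\beta\sum_i w_iF_i\le\beta k.$$
Only the view against which a miss is recorded can gain pressure, so only that view can enter the cache.

Lemma 1 applies with $\lambda=1/\beta$. Let $i$ be the tenant it provides. A query recorded against $v$ needs $v$, so it misses under $z$ with probability at least $1-z_v$. Therefore
$$F_i(z)\ \ge\ F_i-\sum_v z_vr_{iv}\ \ge\ F_i-\frac{1+F_i}{\beta}-k_T .$$
Rearranging gives the claim. ∎

*Proof of Theorem 2(a).* Since $g(1)>0$, the hypothesis forces $\beta>1$. Convexity and $g(1)\le1$ give $g(h)\le(\beta h-1)^+/(\beta-1)$. For the tenant in Theorem 3, either $n_i=0$, or dividing by $n_i$ gives
$$p_i\ \ge\ \frac{\beta h_i(z)-1}{\beta-1}-\frac{\beta(k+1)}{(\beta-1)n_i}.$$
Together with $p_i\ge0$, this proves the claim. ∎

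### 4.2 A Randomized Policy for Single-View Queries

We now let the probability of caching a view rise gradually with its pressure. Fix $g$ with $B=B(g)<\infty$, and let $\gamma=g(1)$. For $y\ge0$ define
$$\psi(y)=\max\{h\in[0,1]:g(h)\le y\}.$$
This function is continuous, concave and nondecreasing. It is positive for $y>0$ and equals $1$ for $y\ge\gamma$. The substitution $y=g(h)$ gives $\int_0^\gamma dy/\psi(y)=B$.

Let $\varphi:[0,\infty)\to[0,\infty)$ be the inverse of $y\mapsto\int_0^y du/\psi(u)$. Then
$$\varphi(0)=0,\qquad\varphi(B)=\gamma,\qquad\varphi'=\psi\circ\varphi\le1. \tag{1}$$
In particular, $\varphi$ is convex. For example, $g(h)=(h-\delta)^+$ gives $\varphi(X)=\delta(e^X-1)$ on $[0,B]$.

> **Algorithm 2**
>
> 1. Let $H_i$ be the total charge to tenant $i$, initially $0$, and let $w_i=Bk_i/(H_i+\sqrt{1+n_i})$.
> 2. Cache each view $v$ with probability $y_v=\varphi(\min\{X_v,B\})$.
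> 3. When tenant $i$ queries $v$ with value $c$ and $X_v<B$, record the query and charge $i$ the amount $c\,\varphi'(X_v+w_i)$. Here $X_v$ and $w_i$ are the values just before the query.

We first check that the probabilities fit in the cache.

**Lemma 2.** *At every time, $\sum_v s_vy_v\le Bk$.*

*Proof.* Fix $v$. Number the queries recorded against it $e=1,2,\dots$ in order of arrival, with tenants $i_e$ and values $c_e$. Using the *current* weights, let
$$Z_e=\frac1{s_v}\sum_{f\le e}w_{i_f}c_f .$$
Then $Z_0=0$, and the last $Z_e$ is the current pressure. Weights never increase and $c_e\le1\le s_v$. So $Z_e$ is at most the value that $X_v+w_{i_e}$ had just before query $e$. Hence $c_e\varphi'(Z_e)$ is at most the charge for query $e$. By convexity,
$$s_v\varphi(X_v)=s_v\sum_e\bigl(\varphi(Z_e)-\varphi(Z_{e-1})\bigr)\le\sum_e w_{i_e}c_e\,\varphi'(Z_e).$$
Summing over $v$ gives $\sum_v s_vy_v\le\sum_i w_iH_i\le Bk$. ∎

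Step 2 can thus be carried out by standard dependent rounding. While two coordinates of $y$ are fractional, move them randomly in opposite directions until one is integral, preserving their expectations and $\sum_v s_vy_v$. Round the last fractional coordinate on its own. The resulting set has marginals $y$ and size at most $Bk+s_{\max}$. For unit-size views, its size is at most $\lceil Bk\rceil$.

**Theorem 4.** *Run Algorithm 2 on single-view queries. At every time, for every nonempty $T$ and every plan $z$ for $T$, some $i\in T$ has $n_i=0$ or*
$$p_i\ \ge\ g\!\left(h_i(z)-\frac{k_T+\sqrt{1+n_i}}{n_i}\right)-\frac{2Bk_i}{\sqrt{n_i}} .$$

*Proof.* Lemma 1 applies with $\lambda=B$. It provides $i\in T$ with
$$\sum_v z_vr_{iv}\le H_i+E,\qquad\text{where } E=k_T+\sqrt{1+n_i}.$$
Assume $n_i>0$, and let $U_i$ be the total value of $i$'s unrecorded queries. Then
$$n_ih_i(z)\le H_i+U_i+E. \tag{2}$$

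For each query $e$ of tenant $i$, let $c_e$ be its value, $y_e$ its hit probability, and $w_e$ the weight of $i$ just before it. If $e$ was recorded at pressure $X$, then by (1) its charge is
$$c_e\,\psi(\varphi(X+w_e))\le c_e\,\psi(y_e+w_e).$$
If $e$ was not recorded, then $y_e=\gamma$, and so $c_e=c_e\psi(y_e+w_e)$. By Jensen's inequality,
$$H_i+U_i\ \le\ \sum_e c_e\psi(y_e+w_e)\ \le\ n_i\,\psi\Bigl(p_i+\frac1{n_i}\sum_e c_ew_e\Bigr). \tag{3}$$

Let $\nu_e$ be the value of $n_i$ just after query $e$. Since $c_e\le1$, we have $w_e\le Bk_i/\sqrt{\nu_e}$. Hence
$$\sum_e c_ew_e\le Bk_i\int_0^{n_i}\frac{d\nu}{\sqrt\nu}=2Bk_i\sqrt{n_i}.$$
Combining this with (2) and (3) gives $h_i(z)-E/n_i\le\psi(p_i+2Bk_i/\sqrt{n_i})$. Apply $g$ to both sides and use $g(\psi(y))\le y$. ∎

Since $g$ is uniformly continuous, Theorem 1(a) follows.

### 4.3 Cache State

Drawing a fresh configuration for each query would cause many loads. For unit-size views this can be avoided, because the probabilities move very little.

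**Theorem 5.** *For unit-size views, Algorithm 2 can be implemented with cache $K=\lceil Bk\rceil$ so that it loads at most $2Bk\ln(1+2t)$ views in expectation during the first $t$ queries.*

*Proof.* Let $D_i=H_i+\sqrt{1+n_i}$. It starts at $1$ and is at most $1+2t$. A probability $y_v$ can rise only when a query is recorded against $v$. If tenant $i$ issued that query with value $c$, then $X_v$ rises by at most $c$ times the new weight of $i$. So $y_v$ rises by at most the new weight times the charge. This is at most
$$Bk_i\,\frac{D_i^{\rm new}-D_i^{\rm old}}{D_i^{\rm new}}\ \le\ Bk_i\ln\frac{D_i^{\rm new}}{D_i^{\rm old}} .$$
The total rise over the run is therefore at most $Bk\ln(1+2t)$.

We follow the probabilities by the standard rounding for fractional paging [20, 21], which maintains a distribution over configurations. First carry out all decreases by random evictions. To raise $y_v$ by $\delta$, add $v$ to probability mass $\delta$ of the configurations that lack it. At most mass $\delta$ now has $K+1$ views.

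The expected size is at most $K$ by Lemma 2. So while some configuration has $K+1$ views, another has at most $K-1$. Pair equal masses of the two, and move from the larger a view that the smaller lacks. This preserves the marginals and costs at most $\delta$ further expected loads in total. ∎

This implementation bounds the number of loads. We make no claim about its running time.

## 5. Worst-Case Evaluation

We now show that neither policy can be improved. Throughout this section, views have unit size and queries have unit value.

### 5.1 Setup and Methodology

Our sequences consist of *phases*. A phase specifies a nonempty set of active tenants, and for each of them a uniform distribution $\mathcal D_i$ on some list of queries. For a lottery $x$, let $\mathcal D_i(x)$ be the probability that a query from $\mathcal D_i$ hits in an independent set from $x$. Each phase is long enough to outweigh the earlier history of its active tenants.

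**Lemma 3.** *Fix an instance, a policy, and $\eta\in(0,1)$. There is an $L_0$ with the following property. Take any sequence of $t$ queries, any phase, and any integer $L\ge\max\{L_0,8Nt/\eta\}$. The sequence can be extended by $L$ queries of active tenants so that, for some lottery $\bar x$ over configurations that fit in the policy's cache, every active tenant $i$ satisfies:*

1. *It issues at least $L/(2N)$ new queries, and these are at least a $1-\eta$ fraction of all its queries.*
2. *$p_i\le\mathcal D_i(\bar x)+\eta$.*
3. *$h_i(z)\ge\mathcal D_i(z)-\eta$ for every lottery $z$.*

*Proof.* Suppose $N'$ tenants are active. Draw $L$ queries independently, each by choosing a uniform active tenant $i$ and then sampling $\mathcal D_i$. Let $x_\tau$ be the distribution, over the policy's coins, of its configuration at step $\tau$. It is determined by the earlier queries. Let $\bar x$ be the average of the $x_\tau$ over the phase.

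Given the earlier queries, step $\tau$ adds $\mathcal D_i(x_\tau)/N'$ on average to the expected hits of $i$. By the Azuma–Hoeffding inequality, the expected hits of $i$ in the phase are within $L^{2/3}$ of $L\mathcal D_i(\bar x)/N'$, with probability tending to $1$. Likewise, the number of occurrences of each pair $(i,Q)$ is within $L^{2/3}$ of its mean.

The number of these events depends only on the instance. For large $L$ we can therefore fix an outcome in which all of them hold. In that outcome every active tenant has at least $L/(2N)$ new queries, and items 2 and 3 hold for the new queries with error $\eta/2$. The $t$ old queries form at most an $\eta/4$ fraction of any active tenant's queries. ∎

When a tenant stops issuing queries, $p_i$ and $h_i(z)$ stay fixed. We say that the tenant is *frozen*. Each construction below freezes badly served tenants until they form a coalition in which every member has $g(h_i(z))-p_i$ at least a fixed positive constant. The first phase can be arbitrarily long, so this contradicts Definition 3.

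### 5.2 Single-View Queries

The difficulty is the limited supply of tenants. The policy can defend any one group of views, so we must threaten many groups at once, and each threat ties up frozen tenants. We arrange that a threat forces the policy to spend cache in proportion to the tenants it ties up. We then recycle tenants in an order that guarantees progress.

*Proof of Theorem 1(b).* Fix $\beta'$ with $\beta<\beta'<B(g)$, and let $\gamma=g(1)$.

**Levels.** For integers $d\le q$, call the numbers $d/q,\ d/(q-1),\dots,\ d/d$ the *levels*. For $y\in(0,\gamma]$, let $\ell(y)$ be the least level $h$ with $g(h)\ge y$. Consecutive levels differ by a factor of at most $(d+1)/d$. Hence
$$\int_0^\gamma\frac{dy}{\ell(y)}\ \ge\ \frac d{d+1}\int_{d/q}^1\frac{g'(h)}h\,dh .$$
Choose $d$ and $q$ so that the right side exceeds $\beta'$.

For an integer $J$, put $\theta=\gamma/(J+1)$ and $\ell_j=\ell((j+1)\theta)$ for $j=1,\dots,J$. The function $1/\ell$ is a bounded step function, so its Riemann sums converge. We can thus fix $J$ such that
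$$\theta\sum_{j=1}^J\frac1{\ell_j}\ge\beta'. \tag{4}$$
By construction, $g(\ell_j)\ge j\theta+\theta$. Choose $\eta>0$ so small that
$$g(\ell_j-\eta)-(j\theta+\eta)\ge\theta/2\quad\text{for all } j. \tag{5}$$

**The instance.** There are $G$ *gadgets*, in a fixed order. Each has its own $P=\binom qd$ views, identified with the $d$-element subsets of $[q]$. There are $N=Gm$ tenants, and each owns $\kappa=P\theta/(\beta'm)$. Choose the integers $m$ and $G$ so large that
$$\frac\beta{\beta'}+\frac JG+\frac{2^q}m\le1. \tag{6}$$
Then $k=GP\theta/\beta'$, which can be made arbitrarily large. The policy's cache has size
$$K=\beta k=\frac\beta{\beta'}\,GP\theta .$$

**The phases.** Each gadget *holds* some frozen tenants, initially none. All other tenants are *free*. A gadget holding $f<Jm$ tenants is in *stage* $j=1+\lfloor f/m\rfloor$. Repeat the following steps until some gadget holds $Jm$ tenants.

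1. For each gadget, let $j$ be its stage. For each set $A\subseteq[q]$ of size $d/\ell_j$, activate a different free tenant. This tenant queries a uniformly random view of the gadget that is contained in $A$. Run the phase by Lemma 3, obtaining $\bar x$.

2. Call a gadget in stage $j$ *served* if $\bar x$ contains at least $j\theta P$ of its views in expectation. Since $K<GP\theta$, some gadget is not served. Take the first such gadget, and let $j$ be its stage.

3. Every view of this gadget is contained in equally many of the sets $A$. So the average of $\mathcal D_i(\bar x)$ over the gadget's active tenants is less than $j\theta$. One of them therefore has $p_i\le j\theta+\eta$. Freeze it, and let the gadget hold it.

4. Free all tenants held by later gadgets.

**There are enough free tenants.** After a phase, every gadget later than the chosen one is empty. Every earlier gadget was served. A served gadget in stage $j$ uses cache at least $j\theta P$ and holds fewer than $jm$ tenants. So the earlier gadgets together hold at most
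$$\frac{mK}{\theta P}=\frac{\beta}{\beta'}N$$
tenants. The chosen gadget holds at most $Jm=(J/G)N$. The next phase needs at most $G2^q=(2^q/m)N$ tenants, and (6) shows that they are available.

**The process ends.** Consider the vector that lists how many tenants each gadget holds. Each phase increases one entry and leaves all earlier entries unchanged. The vector thus increases lexicographically, and the process ends within $(Jm+1)^G$ phases.

**The blocking coalition.** The final gadget holds exactly $m$ tenants from each stage. For $\omega\in[q]$, let $S_\omega$ consist of its views that contain $\omega$, so that $|S_\omega|=Pd/q$. Let $T_\omega$ consist of its held tenants whose set $A$ contains $\omega$.

For a uniformly random $\omega$, a tenant from stage $j$ lies in $T_\omega$ with probability $d/(q\ell_j)$. This is true whichever sets $A$ were chosen in step 3. By (4),
$$\mathbb E_\omega\bigl[k_{T_\omega}\bigr]=\kappa m\sum_{j=1}^J\frac d{q\ell_j}=\frac{Pd}q\cdot\frac\theta{\beta'}\sum_{j=1}^J\frac1{\ell_j}\ \ge\ \frac{Pd}q .$$
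Hence, for some $\omega$, the coalition $T_\omega$ is nonempty and $S_\omega$ is a plan for it.

Consider a member $i$ from stage $j$. The fraction of $d$-subsets of its set $A$ that contain $\omega$ is $d/|A|=\ell_j$. Thus $h_i(S_\omega)\ge\ell_j-\eta$, while $p_i\le j\theta+\eta$. By (5), every member has $g(h_i(S_\omega))-p_i\ge\theta/2$. ∎

### 5.3 All-or-Nothing Queries

We now use queries that join pieces from many parts of the data. A cache holding only a fixed fraction of the data can serve very few of them. We freeze only tenants whose queries fit together, so that in hindsight one small set serves them all.

*Proof of Theorem 2(b).* By continuity, there is a rational $h=a/b<1/\beta$ with $g(h)>0$. Choose $\eta\in(0,1)$ with $g(h-\eta)\ge3\eta$, and choose $\rho\in(\beta h,1)$. Then choose integers $d\ge2$ and $u\ge d$ with
$$b\rho^d+\frac{2d^2}u\le\frac\eta4 .$$
Let $\Delta=\lceil8(b+1)/\eta^2\rceil$.

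**Types.** Suppose the views are partitioned into $m\ge u$ *blocks*. Suppose each block is partitioned into $b$ *cells*, labelled by $\mathbb Z_b$, and all cells have the same size. Write $(A,j)$ for cell $j$ of block $A$.

A *type* is a $d$-tuple of cells $((A_1,j_1),\dots,(A_d,j_d))$. A tenant of this type draws uniformly from the $b$ queries
$$Q_j=(A_1,j_1+j)\cup\dots\cup(A_d,j_d+j),\qquad j\in\mathbb Z_b .$$

Let $C$ be a set of at most $\rho bm$ cells, and let $W$ be a set of at most $dm/u$ blocks. Call a type *bad for* $(C,W)$ if it repeats a block, uses a block of $W$, or has a query whose cells all lie in $C$.

We claim that there is a list of $\Delta m$ types in which, for every such pair $(C,W)$, at most an $\eta/2$ fraction is bad. A uniformly random type is bad with probability at most
$$\frac{d^2}m+\frac{d^2}u+b\rho^d\le\frac\eta4 .$$
By Hoeffding's inequality, a list of $\Delta m$ independent random types fails for a given pair with probability at most $e^{-\eta^2\Delta m/8}\le e^{-(b+1)m}$. There are at most $2^{(b+1)m}$ pairs, so the claim follows from a union bound.

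**The instance.** Choose an integer $J$ with $\beta h(1+\Delta u/J)\le\rho$, and put $M=ud^J$. There are $bM$ views and $N=JM/u+\Delta M$ tenants, each owning $au/J$. Then $k=aM(1+\Delta u/J)$, and so $\beta k\le\rho bM$. Every configuration of the policy thus contains at most a $\rho$ fraction of the views. It therefore contains at most a $\rho$ fraction of the cells in full.

**The phases.** There are $J$ rounds, numbered $s=0,\dots,J-1$. Round $s$ has $m=M/d^s$ blocks, whose cells have $d^s$ views each. The initial partition is arbitrary.

At the start of a round, fix a list of types as in the claim and let $W$ be empty. Then repeat the following steps $m/u$ times.

1. Activate $d^s$ unfrozen tenants for each type on the list, which is $\Delta M$ tenants in all. Run the phase by Lemma 3, obtaining $\bar x$.

2. Let $C$ be the random set of cells contained in full in a configuration drawn from $\bar x$. By averaging over the list, some type is bad for $(C,W)$ with probability at most $\eta/2$. This probability is less than $1$, so the type uses $d$ distinct blocks outside $W$. Its tenants have $\mathcal D_i(\bar x)\le\eta/2$, and hence $p_i\le3\eta/2$.

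3. Freeze these $d^s$ tenants permanently, and add the type's blocks to $W$.

At the end of the round, merge the $d$ blocks of each chosen type into one block, whose cell $j$ is that type's query $Q_j$. Merge the remaining blocks in arbitrary groups of $d$, uniting cells with equal labels. This is possible because $d$ divides $m$, and it gives the partition for the next round.

Each round freezes $M/u$ tenants. So $\Delta M$ unfrozen tenants are always available.

**The blocking coalition.** A merge sends the $b$ cells of an old block into $b$ different cells of one new block. Hence, at the end, the $b$ queries of each frozen tenant lie in the $b$ different cells of a single block.

Let $S$ be the union of all final cells with labels $0,\dots,a-1$. It has $aM$ views, and it contains $a$ of the $b$ queries of each frozen tenant. The $JM/u$ frozen tenants own exactly $aM$, so $S$ is a plan for them. Each of them has $h_i(S)\ge h-\eta$, and therefore
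$$g(h_i(S))-p_i\ \ge\ 3\eta-\frac{3\eta}2=\frac{3\eta}2 .\qquad∎$$

### 5.4 Discussion and Future Work

**Seeing the batch does not help.** Suppose that, as in ROBUS, the policy sees a batch before choosing one configuration for it. Realize each phase by repeating a batch in which all active tenants issue equally many queries, in exactly the proportions $\mathcal D_i$. Lemma 3 then holds with $\bar x$ equal to the average of the policy's lotteries. Both lower bounds follow unchanged.

**A weaker error term does not help.** The number of phases is bounded in terms of the instance, and their lengths can grow by a fixed factor. Every member of the blocking coalition then issues a constant fraction of all $t$ queries. The lower bounds therefore persist if each tenant may lose a further $o(t)$ hits.

**Hard capacity separates the two theorems.** Suppose the cache size only had to be bounded in expectation. Then Algorithm 2 would handle all-or-nothing queries too. Treat each query as a query for its view of least $y_v$, and cache $\{v:y_v\ge\xi\}$ for a single uniform $\xi\in(0,1]$. The query hits with probability exactly $y_v$, and under a plan with probability at most $z_v$. So the proofs of Lemma 2 and Theorem 4 apply.

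**Plans must be fixed.** If coalitions may change their cache contents over time, no guarantee curve is achievable with any constant $\beta$. Take $2r$ tenants, each owning one unit of space and reading $r$ private views uniformly, one view per query. Run $r$ phases in which all unfrozen tenants are active. In each phase, some tenant has $p_i\le2\beta/r+\eta$, and we freeze it.

The $r$ frozen tenants own $r$ units. In each phase they could cache the views of the tenant frozen at its end. By item 1 of Lemma 3, this gives each of them hit rate at least $1-\eta$. For large $r$ and small $\eta$, this violates any given curve.

**Open questions.** Our lower bounds use many tenants, long pauses and very long runs. Better guarantees may hold for few tenants or steady query rates. Theorem 2(b) also uses queries that read many views. We do not know the optimal cache size when each query reads at most two.

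## 6. Related Work

**Fair cache sharing.** ROBUS [1] introduced the randomized core for caches and proved it batch by batch. FairRide [8], OpuS [9] and Friedman et al. [10] study isolation, efficiency and free riding. We do not address incentives to misreport. Ibrahimpur et al. [11] give competitive algorithms for the total number of misses when each user has reserved space and its own pages. To our knowledge, no earlier caching policy protects all coalitions on arbitrary query sequences.

**The core for public goods.** For known preferences over divisible goods, core allocations come from Lindahl equilibria [4, 5, 6]. Jiang, Munagala and Wang [7] obtain a constant approximation for indivisible goods with monotone preferences. In repeated settings, Onyeze et al. [16] obtain approximate core outcomes as equilibria of mechanisms with artificial currency. Yang et al. [17] prove approximate core stability for private goods under stationary inputs.

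**Online fairness.** Comparing with a fixed cache chosen in hindsight is standard in no-regret caching [3]. The closest work to ours uses this benchmark for a welfare function of the tenants' cumulative utilities. Si Salem, Iosifidis and Neglia [12] show that vanishing regret for $\alpha$-fair welfare is impossible unless the adversary is restricted. Sinha et al. [13] approximate that welfare within a constant for $\alpha<1$, and treat shared caching as an application. Their range excludes proportional fairness, and their welfare bound does not imply a guarantee for each coalition.

Banerjee et al. [14, 15] allocate goods that arrive online. For general values, they prove polynomial lower bounds without predictions and logarithmic guarantees with them.

**Techniques.** Our pressure is an online version of the sum in the optimality condition that gives the core property in [1]. Banerjee et al. [15] also keep such a sum below a threshold. Weights that fall with cumulative service come from proportionally fair scheduling [18] and appear in [13]. A convex response to accumulated demand is familiar from online primal-dual algorithms [19].

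The ratio $\beta/(\beta-1)$ is the one Sleator and Tarjan [2] proved for a single user, against the stronger benchmark of a changing cache. Letting later rounds outweigh earlier ones is a common lower-bound device [14, 15].

## 7. Conclusion

Fairness in every batch does not give fairness over a run. A constant factor of extra cache does give it approximately, on every query sequence and against every fixed plan of every coalition. For single-view queries the optimal factor is $\int_0^1 g'(h)\,dh/h$. For unrestricted all-or-nothing queries it is the least $\beta$ with $g(1/\beta)=0$, and a deterministic policy that only counts misses attains it.
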